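# Incremental Vector Approximate Message Passing Is Optimal among Lipschitz Algorithms for Rotationally Invariant Models with Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector approximate message passing (VAMP) has been found to stop converging at the de Almeida–Thouless (AT) instability. We determine what can be achieved, on either side of this instability, by algorithms whose output is a Lipschitz function of the measurement matrix. The matrix is rotationally invariant, with a compactly supported limiting spectrum and no eigenvalues beyond its edges. For labels independent of the matrix, we characterize exactly the empirical distributions that such algorithms can approach. They are the endpoints of two scalar martingales whose variances obey explicit inequalities, and an incremental version of VAMP approaches all of them. It follows that a regular fixed point of state evolution can be approached by a Lipschitz algorithm if and only if it is not AT unstable. The impossibility half of this statement also holds for mismatched inference of a planted signal. As an application, we obtain a variational formula for the threshold of Lipschitz algorithms in orthogonally invariant Ising spin glasses.

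## I. Introduction

Vector approximate message passing (VAMP) [1], [2] is a standard method for generalized linear models with rotationally invariant matrices. Takahashi and Kabashima [3] derived its state evolution (SE) for a mismatched model. They found that a fixed point loses microscopic stability exactly when the replica symmetric solution becomes de Almeida–Thouless (AT) unstable [4], and suggested that replica symmetry breaking sets a fundamental limit for VAMP. This raises two questions. Can damping, memory, or a different algorithm pass the limit? And when the replica symmetric solution is out of reach, what is the best that can be achieved instead?

We answer both questions for Lipschitz algorithms when the labels are independent of the matrix, as in the convergence experiment of [3]. The limiting spectrum is any nonzero compactly supported law, there are no eigenvalues beyond its edges, and no convexity is assumed.

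- Theorem 1 describes all empirical distributions that Lipschitz algorithms can approach, and shows that an incremental VAMP approaches each of them.
- Theorem 2 shows that the instability matrix of [3] decides whether a regular SE fixed point is among them. Its impossibility half also covers a planted signal.
- Theorem 3 specializes the description to orthogonally invariant Ising spin glasses.

The main step is the converse. We reveal the singular vectors gradually, along a Brownian motion on the orthogonal group. An identity for the Laplacian of the group then splits the output of any Lipschitz algorithm into a Gaussian field and an Onsager-corrected message, as if the algorithm were VAMP.

Section II fixes the model, and Section III recalls VAMP and introduces its incremental version. Section IV states the general results, Section V treats spin glasses, and Section VI concludes. The proofs are in the appendices.

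### A. Additional related works

Incremental algorithms were introduced for Gaussian spin glasses by Subag [5] and Montanari [6], and were formulated as stochastic control in [7]. Huang and Sellke [8] proved matching hardness for Lipschitz algorithms, using trees of correlated instances. Montanari and Zhou developed incremental message passing for projection pursuit and empirical risk minimization with Gaussian data [9], [10].

The closest result is that of Huang, Sellke and Sun [11]. They describe by a control problem the distributions that Lipschitz algorithms attain for an i.i.d. Gaussian matrix and spherical or Ising weights. We take the class of algorithms, the incremental principle, and the use of correlated copies of the disorder from these works. To our knowledge, no such characterization was known for a general spectrum.

For rotationally invariant matrices, orthogonal messages and their SE appear in [1], [12], [13], and [14] extends SE to discontinuous denoisers. The role of the AT condition in the convergence of particular iterations was shown in [15], [16].

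## II. Setup

Let $A=USV^\top\in\mathbb R^{M\times N}$, where $U$ and $V$ are independent Haar orthogonal matrices, $S$ is deterministic, and $M/N\to\delta\in(0,\infty)$. The eigenvalue distribution of $A^\top A$ converges to a compactly supported law $\rho$ that is not concentrated at $0$. The extreme eigenvalues converge to the ends of its support. We write $\lambda$ for a variable with law $\rho$. Random singular values, as for i.i.d. Gaussian entries, are covered by conditioning.

We consider two models for the observations $y\in\mathbb R^M$.

- **Random labels.** The $y_\mu$ are i.i.d. copies of a variable $Y$ with $\mathbb EY^2<\infty$, independent of $A$.
- **Planted signal.** The vector $x_0$ is independent of $A$ and has i.i.d. entries with second moment $T_x\in(0,\infty)$. Given $z_0=Ax_0$, the $y_\mu$ are drawn independently from $q_{y|z}(\cdot|z_{0,\mu})$. We put $T_z=T_x\mathbb E\lambda/\delta$.

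An algorithm computes $\hat x\in\mathbb R^N$ from $A$, $y$ and independent randomness. It is *Lipschitz* if there is a constant $L$, independent of $N$, such that

$$|\hat x(A)-\hat x(A')|\le L\sqrt N\,\|A-A'\|_F\tag{1}$$

whenever $A$ and $A'$ have singular values $S$ and the other inputs agree. The running time is unrestricted. Examples are any fixed number of steps of gradient descent or VAMP, with damping or memory, when the nonlinearities are Lipschitz, the scalar parameters are fixed, and the input vectors have norm $O(\sqrt N)$.

Suppose that, along a subsequence, the empirical distributions of $(\hat x_i)$ and of $(y_\mu,(A\hat x)_\mu)$ converge in probability to deterministic laws, in the Wasserstein distance $W_2$. We call this pair of laws an *outcome*, and denote variables with these laws by $X$ and $(Y,Z)$. With a planted signal, an outcome records $(x_0,X)$ and $(z_0,Y,Z)$. A pair of laws is *attainable* if it is a $W_2$ limit of outcomes of Lipschitz algorithms. The constant $L$ may grow as the accuracy improves.

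## III. Vector approximate message passing

### A. Fixed points and their instability

Let $\mathcal Q$ be the open set of $Q=(Q_x,Q_z)$ for which $K=Q_x+\lambda Q_z$ is positive on the support of $\rho$. For $Q\in\mathcal Q$, define

$$\chi_x=\mathbb E\frac1K,\qquad \chi_z=\frac1\delta\,\mathbb E\frac\lambda K,\qquad \zeta_j=\mathbb E\frac{\lambda^j}{K^2},\qquad 
B(Q)=\begin{pmatrix}\dfrac{\zeta_0}{\chi_x^2}-1&\dfrac{\zeta_1}{\chi_z^2}\\[2mm] \dfrac{\zeta_1}{\delta\chi_x^2}&\dfrac{\zeta_2}{\delta\chi_z^2}-1\end{pmatrix}.$$

A fixed point of the SE of [3] has parameters $Q=(\hat Q_{2x},\hat Q_{2z})$ and describes the variables

$$X=g_x\big(\hat m_{1x}x_0+\sqrt{\hat\chi_{1x}}\,\xi\big),\qquad Z=g_z\big(\hat m_{1z}z_0+\sqrt{\hat\chi_{1z}}\,\xi,\;Y\big).\tag{2}$$

Here $\xi$ is an independent standard Gaussian, and $g_x,g_z$ are the denoisers of the postulated model. Put

$$m_x=\mathbb E[x_0X],\qquad \gamma_x^*=\chi_x^2\hat\chi_{1x},\qquad \nu_x^*=\mathbb EX^2-m_x^2/T_x-\gamma_x^*,$$

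and likewise for $z$. With $c=(\hat m_{2x}+\lambda\hat m_{2z})/K$, the fixed point equations that we need are

$$\begin{aligned}
&\mathbb Eg_x'=\chi_x,\quad \mathbb Eg_z'=\chi_z,\quad m_x=T_x\mathbb Ec,\quad \delta m_z=T_x\mathbb E[\lambda c],\\
&\mathbb EX^2=T_x\mathbb Ec^2+\zeta_0\nu_x^*/\chi_x^2+\zeta_1\nu_z^*/\chi_z^2,\\
&\delta\,\mathbb EZ^2=T_x\mathbb E[\lambda c^2]+\zeta_1\nu_x^*/\chi_x^2+\zeta_2\nu_z^*/\chi_z^2 .
\end{aligned}\tag{3}$$

For random labels, all terms containing $m$, $\hat m$ or $c$ are absent, and the last two equations read $\gamma^*=B(Q)\nu^*$.

We call the fixed point *regular* if:

- $Q\in\mathcal Q$ and $\hat\chi_{1x},\hat\chi_{1z}>0$;
- both denoisers are nondecreasing and absolutely continuous in the field;
- $\chi_x^{(2)}=\mathbb E(g_x')^2$ and $\chi_z^{(2)}=\mathbb E(g_z')^2$ are finite.

Its instability matrix is

$$\mathcal M=B(Q)\,\mathrm{diag}(\kappa_x,\kappa_z),\qquad \kappa_x=\chi_x^{(2)}/\chi_x^2-1,\quad \kappa_z=\chi_z^{(2)}/\chi_z^2-1.\tag{4}$$

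Up to a diagonal conjugation, this is the matrix of [3, App. D], with a factor $1/\delta$ restored in its last entry. The fixed point is *AT unstable* if the spectral radius satisfies $\mathrm{spr}(\mathcal M)>1$.

### B. Incremental VAMP

**Algorithm 1.** The inputs are Lipschitz functions $\varphi_x^k,\varphi_z^k$ and polynomials $F_x^k,F_z^k,F_0^k$ satisfying

$$\mathbb EF_x(\lambda)=1,\qquad \mathbb E[\lambda F_z(\lambda)]=\delta.\tag{5}$$

Each coordinate has its own finite collection of independent Gaussian seeds. For $k=0,\dots,n$:

1. *Factorized part.* Compute, coordinate by coordinate,
$$u_x^k=\varphi_x^k(\text{seeds},h_x^0,\dots,h_x^{k-1}),\qquad u_z^k=\varphi_z^k(y,\text{seeds},h_z^0,\dots,h_z^{k-1}).$$
2. *Linear part.* With a fresh $w^k\sim\mathcal N(0,I_N)$, compute
$$x^k=F_x^k(A^\top A)u_x^k+F_z^k(A^\top A)A^\top u_z^k+F_0^k(A^\top A)w^k.$$
3. *Message passing.* Set $h_x^k=x^k-u_x^k$ and $h_z^k=Ax^k-u_z^k$.

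Return $\hat x=\sum_kx^k$.

The algorithm returns $0$ instead if the labels or the random inputs have norm above $C\sqrt N$, for a large constant $C$. It then satisfies (1), because every iterate has norm $O(\sqrt N)$ and is $O(\sqrt N)$-Lipschitz in $A$. It uses a bounded number of matrix-vector products.

## IV. Analysis

### A. Variances in the linear part

If the messages $u$ have mean squares $r=(r_x,r_z)$, the fields $h$ will have variances $e=(e_x,e_z)$ given by

$$r_x+e_x=\mathbb Ev,\qquad \delta(r_z+e_z)=\mathbb E[\lambda v],\qquad v=r_xF_x^2+r_z\lambda F_z^2+F_0^2.\tag{6}$$

To describe the possible pairs $(r,e)$, define

$$\ell_Q(r,e)=Q_x(r_x+e_x)+\delta Q_z(r_z+e_z)-\frac{r_x}{\chi_x}-\frac{\delta r_z}{\chi_z},$$

$$\mathcal C=\{(r,e)\in[0,\infty)^4:\ \ell_Q(r,e)\ge0\text{ for all }Q\in\mathcal Q\}.$$

This closed convex cone is the only place where the spectrum enters.

**Lemma 1.** *For each $r\ge0$, the set $\{e:(r,e)\in\mathcal C\}$ is the closure of the values (6) over polynomials satisfying (5). For $Q\in\mathcal Q$, it contains $B(Q)r$, and this is its only point with $\ell_Q(r,e)=0$.*

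### B. Attainable distributions

A *scalar path* is a pair $(X_t,G_t)_{t\in[0,1]}$ of $L^2$-continuous martingales in a common filtration $(\mathcal F_t)$, such that:

- $G_0=0$, and $G_{t'}-G_t$ is Gaussian and independent of $\mathcal F_t$ for $t<t'$;
- $\mathbb E[(X_t-G_t)G_t]=0$ for all $t$.

We write

$$\gamma(t)=\mathbb EG_t^2,\qquad \nu(t)=\mathbb E(X_t-G_t)^2 .$$

One may think of $X_t$ as the current estimate of a coordinate, $G_t$ as the Gaussian field it has absorbed, and $X_t-G_t$ as its outgoing message.

Take two scalar paths $(X_t,G_t^x)$ and $(Z_t,G_t^z)$, with $Y$ measurable at time $0$ for the second. Put $\gamma=(\gamma_x,\gamma_z)$ and $\nu=(\nu_x,\nu_z)$. The pair is *admissible* if there are continuous functions $r,e:[0,1]\to[0,\infty)^2$ such that:

**(A1)** the value $(r(0),e(0))$ and all increments of $(r,e)$ lie in $\mathcal C$;

**(A2)** $r(t)\le\nu(t)$ and $\gamma(t)\le e(t)$ componentwise, with equality at $t=1$.

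Condition (A2) expresses causality. The linear part cannot read more than the coordinates have produced, and the coordinates cannot absorb more than it has emitted.

**Theorem 1.** *Assume random labels. A pair of laws is attainable if and only if it consists of the laws of $X_1$ and $(Y,Z_1)$ for an admissible pair of scalar paths. Every such pair is a limit of outcomes of Algorithm 1.*

In particular, let $\phi_x$ and $\phi_z$ be continuous costs of at most quadratic growth, such as the negative logarithms of a mismatched prior and channel. The infimum, over outcomes of Lipschitz algorithms, of the limit of $N^{-1}[\sum_i\phi_x(\hat x_i)+\sum_\mu\phi_z(y_\mu,(A\hat x)_\mu)]$ is

$$\inf_{\text{admissible pairs}}\ \mathbb E\phi_x(X_1)+\delta\,\mathbb E\phi_z(Y,Z_1),$$

and Algorithm 1 comes arbitrarily close to it.

A family of admissible pairs shows how the matrix (4) survives beyond replica symmetry. Let $W$ be a Brownian motion and $\sigma_x$ an adapted process. Take $X_t=\int_0^t\sigma_x\,dW$ and $G_t^x=\int_0^t\mathbb E\sigma_x\,dW$, and likewise for $z$. Then $\gamma'=(\mathbb E\sigma)^2$ and $\nu'=\mathrm{Var}\,\sigma$ on each side. If $\gamma'=B(Q_t)\nu'$ for some $Q_t\in\mathcal Q$, the pair is admissible with $r=\nu$ and $e=\gamma$. This equation says that $\gamma'$ is a fixed vector of (4), with $\sigma$ in place of $g'$. Such a path is marginal in the AT sense at every time.

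### C. AT instability as a limit for all Lipschitz algorithms

**Theorem 2.** *Consider a regular SE fixed point and the pair of laws (2).*

1. *If $\mathrm{spr}(\mathcal M)>1$, this pair is not attainable. This holds both for random labels and for a planted signal.*
2. *If $\mathrm{spr}(\mathcal M)\le1$ and the labels are random, it is attainable.*

The attainable set is closed. In the first case, therefore, all outcomes stay a fixed positive distance from (2), whatever the value of $L$.

For the random classification problem of [3, Sec. V-B], the AT point is numerically $\delta\simeq1.015$ [17]. Wherever the fixed point is regular, Theorem 2 shows that the failure of VAMP observed beyond the AT point is shared by every Lipschitz algorithm that aims at the same distributions.

## V. Application to orthogonally invariant spin glasses

Consider maximizing $x^\top Jx/N$ over $x\in\{\pm1\}^N$, where $J=A^\top A$. Any orthogonally invariant symmetric matrix with a spectrum as in Section II has this form after a multiple of the identity is added. Let $E_{\rm alg}$ be the supremum of $\delta\,\mathbb EZ^2$ over attainable laws with $X\in\{\pm1\}$. Rounding an output that is close to the cube changes its energy only slightly.

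With $\lambda_+$ the upper edge of $\rho$, define

$$\Theta(u)=\inf_{\omega>\lambda_+}\left\{\omega-\frac{1-u}{\mathbb E[(\omega-\lambda)^{-1}]}\right\},\qquad 0\le u\le1 .$$

**Theorem 3.** *We have*

$$E_{\rm alg}=\sup\int_0^1\Theta(\psi'(q))\,dq .\tag{7}$$

*The supremum is over scalar paths with $X_1\in\{\pm1\}$ and nondecreasing $1$-Lipschitz functions $\psi$ such that $\psi(0)=0$, $\psi(1)=\gamma(1)$, and $\psi(\mathbb EX_t^2)\ge\gamma(t)$ for all $t$. It is approached by algorithms that use only $J$. Moreover,*

$$\frac2\pi\int_0^{\pi/2}\Theta(\cos\theta)\,d\theta\ \le\ E_{\rm alg}\ \le\ \Theta(2/\pi).\tag{8}$$

We give two examples, with the shift removed.

- For the semicircle law, $\Theta(u)=2\sqrt u$. The lower bound in (8) is $1.5255\ldots$, just below the numerically known ground state value $1.5263\ldots$ of the Sherrington–Kirkpatrick model.
- For the random orthogonal model [18], the eigenvalues are $\pm1$ in equal proportion. Then $\Theta(u)=2\sqrt{u(1-u)}$ for $u\le1/2$, and $\Theta(u)=1$ otherwise. The lower bound is $\frac23+\frac4\pi\big(\frac{\sqrt3}2-\operatorname{arsinh}\frac1{\sqrt2}\big)=0.9309\ldots$.

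## VI. Summary and conclusion

For rotationally invariant matrices and random labels, we determined all distributions that Lipschitz algorithms can approach, and showed that incremental VAMP approaches them. The microscopic instability found in [3] is exactly the criterion for a regular SE fixed point to lie outside this set.

The results have three limitations. They do not cover polynomial-time algorithms that violate (1). They do not determine the ground state or the free energy. With a planted signal, we proved only necessary conditions for attainability.

## Appendix A. The cone and a compactness lemma

*Proof of Lemma 1.* We may allow $F_x,F_z,F_0\in L^2(\rho)$, since polynomials are dense. Let $\mathcal P$ be the resulting set of vectors $e$. They are nonnegative, by the Cauchy–Schwarz inequality and $\rho(\lambda>0)\le\delta$. The set is convex: average the functions $F_x$ and $F_z$, and add the resulting deficit in $v$ to $F_0^2$.

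For $Q\in\mathcal Q$, Cauchy–Schwarz and (5) give

$$Q_x(r_x+e_x)+\delta Q_z(r_z+e_z)=\mathbb E[Kv]\ge r_x/\chi_x+\delta r_z/\chi_z .$$

Equality holds for $F_x=1/(\chi_xK)$, $F_z=1/(\chi_zK)$ and $F_0=0$, which give $e=B(Q)r$. Thus the minimum of $\ell_Q(r,\cdot)$ over $\mathcal P$ is zero. In particular, $B(Q)$ has nonnegative entries.

If $e$ is outside the closure of $\mathcal P$, separation gives $Q\in\mathbb R^2$ with

$$Q_x(r_x+e_x)+\delta Q_z(r_z+e_z)<\inf_{\mathcal P}\mathbb E[Kv].$$

Since $F_0$ is arbitrary, this forces $K\ge0$ on the support of $\rho$. A small increase of $Q_x$ preserves the strict inequality and puts $Q$ in $\mathcal Q$. Hence $\ell_Q(r,e)<0$.

Finally, if $(r,e)\in\mathcal C$ and $\ell_Q(r,e)=0$, then the gradient of $\ell_Q(r,e)$ in $Q$ vanishes. That equation is $e=B(Q)r$. ∎

**Lemma 2.** *The set of endpoint laws of admissible pairs is closed in $W_2$.*

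*Proof.* Take a sequence of admissible pairs whose endpoint laws converge. The functions $\nu,\gamma,r,e$ are continuous, nondecreasing and uniformly bounded. After a change of time in each pair, they have a common Lipschitz constant. Along a subsequence they converge uniformly, and the finite-dimensional laws of the paths converge at rational times.

All squares are uniformly integrable, because $X_t$ is a conditional expectation of $X_1$ and $G_t$ is Gaussian. Hence the second moments and the martingale property pass to the limit. So do the independence of the Gaussian increments, (A1) and (A2). Extend the limit to all times by $L^2$-continuity. ∎

## Appendix B. Algorithm 1 approaches every admissible pair

Fix an admissible pair and $\varepsilon>0$. Choose $0=t_0<\dots<t_n=1$ so that each component of $\gamma$ grows by at most $\varepsilon$ between consecutive points. A subscript $k$ denotes the value at $t_k$. Set $r_{-1}=e_{-1}=0$, $\Delta r_k=r_k-r_{k-1}$ and $\Delta e_k=e_k-e_{k-1}$.

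### A. Construction of the messages

We treat the $z$ side and drop its index. The $x$ side is identical, without $Y$.

Let $W$ be a Brownian motion on $[-\varepsilon,e_n]$, independent of $Y$, with $W(-\varepsilon)=0$. Put

$$h_k=W(e_k)-W(e_{k-1}),\qquad G_k=W(\gamma_k-\varepsilon).$$

We have $G_0=0$, and $\gamma_k-\varepsilon\le\gamma_{k-1}\le e_{k-1}$ for $k\ge1$. So $G_k$ is a linear function of $h_0,\dots,h_{k-1}$ and of finitely many Gaussian seeds that are independent of all $h_j$. These seeds come from $W$ on $[-\varepsilon,0]$ and from its bridges between the points $e_j$.

In a scalar path, each Gaussian increment is independent of the past. We can therefore sample from successive conditional laws, using further seeds. This produces $Z_k$, a function of $Y,G_0,\dots,G_k$ and the further seeds, such that $(Y,(Z_k,G_k)_k)$ has the law of the path on the grid.

Place $Z_k-G_k$ at time $\nu_k$, and $0$ at time $0$. Interpolate linearly, and add independent Brownian bridges between these times. The result is a process $I$ on $[0,\nu_n]$ with $\mathbb EI(s)I(s')=\min(s,s')$. Define

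$$u_k=I(r_k)-I(r_{k-1}).$$

Since $r_k\le\nu_k$, this is a function of $Y$, finitely many seeds, and $h_0,\dots,h_{k-1}$. Moreover,

$$\mathbb Eu_ju_k=\Delta r_k\mathbf 1_{j=k},\qquad \mathbb Eu_kh_j=0,\qquad \mathbb E\Big(\sum_k(u_k+h_k)-Z_n\Big)^2\le2\varepsilon .\tag{9}$$

For the second identity, the conditional expectation of $h_j$ given $Y$, the $G_i$ and the further seeds is a linear combination of the $G_i$. Each $G_i$ is orthogonal to each $Z_k-G_k$. The last bound follows from $r_n=\nu_n$ and $e_n=\gamma_n$.

Now approximate $u_0,u_1,\dots$ in turn, in $L^2$, by Lipschitz functions of the same variables. At each step, subtract the projection on the earlier $u_j$ and $h_j$, and rescale. Take $u_k=0$ if $\Delta r_k=0$. This preserves both identities in (9), and preserves the bound with $3\varepsilon$ in place of $2\varepsilon$.

By Lemma 1 and (A1), choose polynomials for which (6), with input $\Delta r_k$, gives an output $e_k'$ as close as we wish to $\Delta e_k$. Run Algorithm 1 with these polynomials and the functions $u_k$. The functions are evaluated on fields rescaled from variance $e_j'$ to variance $\Delta e_j$.

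### B. State evolution

We use the conditioning property of Haar matrices [1]. Suppose that a $d\times d$ Haar matrix $O$ and its transpose have been applied to finitely many vectors, each depending on $O$ only through earlier answers. Given the answers, $O$ is uniform between the orthogonal complements of the known subspaces. Suppose that a new vector $p$ has $|p|^2/d\to\sigma^2$, and that its projection on the known subspace is $o(\sqrt d)$. Then

$$Op=\sigma\eta+o(\sqrt d),\tag{10}$$

where $\eta$ is a standard Gaussian vector independent of the past.

We claim that, up to errors $o(\sqrt N)$, the fields $h^k$ are independent vectors with i.i.d. Gaussian entries of variance $e_k'$, independent of the labels and seeds. Vectors whose norm is $o(\sqrt N)$ can be replaced by zero throughout, since all steps are Lipschitz.

Assume the claim before step $k$. By (9) and the law of large numbers, the known vectors $u_x^j,h_x^j$ with $j<k$, together with $u_x^k$, are asymptotically pairwise orthogonal. The same holds for $z$. By (10),

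$$V^\top u_x^k\simeq\sqrt{\Delta r_{x,k}}\,\eta,\qquad U^\top u_z^k\simeq\sqrt{\Delta r_{z,k}}\,\eta',$$

with fresh independent $\eta$ and $\eta'$. Also, $V^\top w^k$ is a fresh Gaussian vector independent of $U$ and $V$.

The vectors $V^\top h_x^k$ and $U^\top h_z^k$ are linear in these three Gaussian vectors. Their mean squares tend to the components of $e_k'$, by (6). They are asymptotically orthogonal to all earlier vectors. By (5), they are also asymptotically orthogonal to $\eta$ and $\eta'$, respectively. Applying (10) to $V$ and to $U$ proves the claim at step $k$.

Finally, $\hat x=\sum_k(u_x^k+h_x^k)$ and $A\hat x=\sum_k(u_z^k+h_z^k)$. So the algorithm has an outcome along the full sequence. By (9), this outcome is within $O(\sqrt\varepsilon)$ of the endpoint laws. ∎

## Appendix C. Every outcome comes from an admissible pair

Together with Lemma 2 and Appendix B, this appendix proves Theorem 1.

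Fix a Lipschitz algorithm and an outcome. Projecting the output on a large ball, we may assume $|\hat x|\le C\sqrt N$. Pass to a subsequence and fix typical values of the labels and of the auxiliary randomness, so that the empirical distributions still converge in probability. Condition also on $\det U=\det V=1$. Then

$$x=\hat x,\qquad a=V^\top x,\qquad b=Sa,\qquad z=Ub$$

are functions on $SO(M)\times SO(N)$ whose norms and Lipschitz constants are $O(\sqrt N)$.

Associate with $f=x,a,b,z$ the matrix $O=V^\top,V,U,U^\top$, respectively. Its *partner* $f'=Of$ is then $a,x,z,b$. For random vectors in $\mathbb R^d$, write $\langle f,g\rangle=\mathbb E[f\cdot g]/d$ and $\|f\|^2=\langle f,f\rangle$.

### A. The Laplacian of the orthogonal group

On $SO(d)$, let $E_{ij}=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$, and define

$$\partial_{ij}\phi(O)=\frac{d}{d\theta}\phi(Oe^{\theta E_{ij}})\Big|_{\theta=0},\qquad \mathcal L=-\frac1{d-1}\sum_{i<j}\partial_{ij}^2 .$$

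This operator commutes with left and right translations and with $O\mapsto O^\top$. We use two standard facts.

1. Under right translations, the eigenspaces with eigenvalue at most $D$ split into irreducible representations contained in $(\mathbb R^d)^{\otimes k}$, with $k\le2D$. Indeed, the highest weight $(w_i)$ occurs for $k=\sum|w_i|$ and has eigenvalue $\sum_iw_i(w_i+d-2i)/(d-1)\ge k/2$ [19].
2. The Bakry–Émery curvature of $-\mathcal L$ is $(d-2)/(2d-2)$. Hence functions in the span of these eigenspaces satisfy $\|\phi\|_{L^4}\le C_D\|\phi\|_{L^2}$. Also, a $1$-Lipschitz function has variance $O(1/d)$ under the Haar measure and under every heat kernel [20].

Both facts extend to the product of the two groups. From now on, $\mathcal L$ is the sum of their Laplacians. We say that a function has *degree at most $D$* if it lies in the span of the eigenspaces with eigenvalue at most $D$, and we write $f^D$ for the projection on this span.

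The Jacobian of each of our four vectors has rank $O(N)$ and operator norm $O(\sqrt N)$. Therefore

$$\langle f,\mathcal Lf\rangle\le C,\qquad \|f-f^D\|^2\le C/D.\tag{11}$$

On $\mathbb R^d$-valued functions, define

$$\Pi=\frac1{d-1}\sum_{i<j}E_{ij}\partial_{ij},$$

where the derivatives act on the matrix $O$ associated with the vector. This operator is symmetric and commutes with $\mathcal L$. Since $\sum_{i<j}E_{ij}^2=-(d-1)I$, the product rule gives the key identity

$$\mathcal L(Of)=O(\mathcal L+1-2\Pi)f.\tag{12}$$

We will see that $\Pi$ is nearly a projection. Multiplication by $O$ thus raises the degree of $(1-\Pi)f$ and lowers that of $\Pi f$. This parallels the creation and annihilation parts of multiplication by a Gaussian variable.

**Lemma 3.** *On functions of degree at most $D$, the following hold with constants depending on $D$.*

*(i) For a deterministic matrix $H$ of bounded norm, $\Pi H\Pi=d^{-1}(\operatorname{tr}H)\Pi+O(1/N)$ in operator norm. In particular, $\Pi^2=\Pi+O(1/N)$. If $\tilde\Pi$ belongs to the other group, then $\Pi H\tilde\Pi=O(1/N)$.*

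*(ii) Let $G=\Pi f$ with $\|f\|=O(1)$. Then $\max_i\mathbb EG_i^4=O(1)$.*

*(iii) Let $R$ be the rotation in the $(i,j)$ plane with $(Rv)_i=(v_i+v_j)/\sqrt2$. For $G$ as in (ii), the average over $i\ne j$ of $\mathbb E|(R\,G(OR))_i-G_i(O)|^2$ is $O(1/N)$.*

*Proof.* By the first fact, we can work on $\mathbb R^d\otimes(\mathbb R^d)^{\otimes k}$ and then sum over orthogonal irreducible components. The factor numbered $0$ carries the vector index. Tensor factors of the other group are spectators.

Let $\iota=d^{-1/2}\sum_i\mathbf e_i\otimes\mathbf e_i$. Let $p_l$ be the projection of factors $0$ and $l$ on $\iota$, and let $s_l$ exchange these factors. The classical identity $\sum_{i<j}E_{ij}\otimes E_{ij}=d\,p_1-s_1$ (compare [21]) gives

$$\Pi=\frac1{d-1}\sum_{l=1}^k(d\,p_l-s_l)=\sum_{l=1}^kp_l+O(1/d).$$

Direct contraction gives $p_lHp_l=d^{-1}(\operatorname{tr}H)p_l$. It also gives $\|p_lHp_{l'}\|\le\|H\|/\sqrt{dd'}$ for distinct factors of dimensions $d$ and $d'$. This proves (i).

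Write $p_lf=\iota\otimes\phi$. Its component with vector index $i$ has squared norm $|\phi|^2/d$. Over all irreducible components, the values $|\phi|^2$ sum to $O(d)$. Hence $\max_i\mathbb EG_i^2=O(1)$, and the second fact gives (ii).

The map $G\mapsto R\,G(OR)$ acts as $R^{\otimes(k+1)}$, and $R\otimes R$ fixes $\iota$. So the $i$th component of the change in $\iota\otimes\phi$ has squared norm

$$d^{-1}\big|(R^{\otimes(k-1)}-1)\phi\big|^2.$$

Only entries of $\phi$ with some index in $\{i,j\}$ contribute. The average over $i\ne j$ is therefore at most $8k|\phi|^2/d^2$. The remainder $O(1/d)$ in $\Pi$ contributes $O(\mathbb E|f|^2/d^2)$. This proves (iii). ∎

### B. Splitting into fields and messages

Let $(U_s,V_s)_{s\ge0}$ be the stationary Markov process with generator $-\mathcal L$, started at $(U,V)$. For $t=e^{-2s}$, put

$$f_t=(e^{-s\mathcal L}f)(U_s,V_s),\qquad G_t^f=(\Pi f^D)_t .$$

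By reversibility, $f_t$ is the conditional expectation of $f(U,V)$ given the process from time $s$ onward. Thus $f_t$ and $G_t^f$ are martingales in $t$, and $b_t=Sa_t$.

Write $\approx$ when a difference vanishes, in norm for vectors, as $N\to\infty$ and then $D\to\infty$. Lemma 3(i) and (11) give

$$\langle f_t-G_t^f,G_t^f\rangle\approx0.\tag{13}$$

By (12),

$$e^{-s\mathcal L}(Of^D)=Oe^{-s(1-2\Pi)}e^{-s\mathcal L}f^D.$$

Since $\Pi$ is nearly a projection, we obtain, with $O$ evaluated at time $s$,

$$f_t'\approx O\big[t^{1/2}(f_t-G_t^f)+t^{-1/2}G_t^f\big].\tag{14}$$

For $0<t<1$, this can be solved for the field:

$$G_t^f\approx\frac{O^\top f_t'-t^{1/2}f_t}{t^{-1/2}-t^{1/2}}.\tag{15}$$

The right side does not depend on $D$. It is $O(\sqrt N)$-Lipschitz in $(U_s,V_s)$, because the heat semigroup is an average of translations.

Apply (15) to $f'$, and substitute (14). This gives

$$G_t^{f'}\approx t^{1/2}O(f_t-G_t^f),\qquad f_t'-G_t^{f'}\approx t^{-1/2}OG_t^f .\tag{16}$$

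The field at one end of a Haar matrix is therefore the image of the message at the other end.

Along a subsequence, define $\gamma_x(t)$ and $\nu_x(t)$ at rational $t\in(0,1)$ as the limits of $\|G_t^x\|^2$ and $\|x_t-G_t^x\|^2$. Define $\gamma_z$ and $\nu_z$ in the same way. By (11), $\|f_t\|^2$ is uniformly Lipschitz in $s$. By (13), the nondecreasing functions $\gamma$ and $\nu$ add up to its limit. They therefore extend continuously to $[0,1]$.

Set

$$r(t)=t\,\nu(t),\qquad e(t)=\gamma(t)/t.$$

By (16), $r_x$ and $e_x$ are the limits of $\|G_t^a\|^2$ and $\|a_t-G_t^a\|^2$. The same holds for $r_z$ and $e_z$, with $b$ in place of $a$. So $r$ and $e$ are bounded and nondecreasing. They extend continuously to $t=0$, and $\gamma(0)=0$. Condition (A2) is immediate.

### C. The spectral inequality

Let $\Delta$ denote an increment between two rational times in $(0,1)$. Fix $Q\in\mathcal Q$. For large $N$, the matrix $\mathsf K=Q_xI+Q_zS^\top S$ is positive definite with bounded inverse. Put

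$$w=\mathsf K^{-1}\big(\Delta G^a/\chi_x+S^\top\Delta G^b/\chi_z\big).$$

The martingale property, (13), and $\Delta b=S\Delta a$ give

$$\langle\Delta a,\mathsf K\Delta a\rangle\approx Q_x(\Delta r_x+\Delta e_x)+\delta Q_z(\Delta r_z+\Delta e_z),$$

$$\langle\Delta a,\mathsf Kw\rangle\approx\Delta r_x/\chi_x+\delta\Delta r_z/\chi_z .$$

We have $N^{-1}\operatorname{tr}\mathsf K^{-1}\to\chi_x$ and $M^{-1}\operatorname{tr}S\mathsf K^{-1}S^\top\to\chi_z$. By Lemma 3(i), the cross term in $\langle w,\mathsf Kw\rangle$ vanishes, and

$$\langle w,\mathsf Kw\rangle\approx\Delta r_x/\chi_x+\delta\Delta r_z/\chi_z .$$

Consequently,

$$0\le\langle\Delta a-w,\mathsf K(\Delta a-w)\rangle\approx\ell_Q(\Delta r,\Delta e).\tag{17}$$

The same computation applies to the values at time $t$ in place of increments. Continuity and the closedness of $\mathcal C$ now give (A1).

### D. The scalar paths

We treat $z$; the argument for $x$ is the same. Choose an index $i$ uniformly, and represent $G_t^z$ by the right side of (15). Along a subsequence, the joint law of $y_i$, $z_i$ and $((z_t)_i,(G_t^z)_i)$, over rational $t\in(0,1)$, converges. Call the limit $(Y,Z_1,(Z_t,G_t)_t)$. The law of $(Y,Z_1)$ is that of the outcome.

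All squares are uniformly integrable. For $(z_t)_i$, this follows from $W_2$ convergence and conditional Jensen. For $(G_t^z)_i$, it follows from Lemma 3(ii) and (15). Hence $Z$ and $G$ are martingales in the filtration generated by $Y$, $Z$ and $G$. They satisfy the orthogonality relation, and their variance functions are $\nu_z$ and $\gamma_z$. They extend to $[0,1]$ by $L^2$-continuity, and (11) shows that $Z_t\to Z_1$ as $t\to1$.

It remains to prove that $G$ has Gaussian increments independent of the past. Fix finitely many rational times, and let $\mathbf G$ be the vector of the values of $G$ at these times.

By (15), the empirical average of a bounded Lipschitz function of the corresponding coordinates is an $O(1)$-Lipschitz function of the matrices at these times. Applying the variance bound of the second fact to each Markov transition, and to the initial law, shows that this average has variance $O(1/N)$. Two independent uniform indices therefore give independent copies $\mathbf G$ and $\mathbf G'$ in the limit.

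Replacing $O$ by $OR$ at all times preserves the law of the matrix process. Lemma 3(iii) thus implies

$$(\mathbf G+\mathbf G')/\sqrt2\ \overset{\rm d}=\ \mathbf G .$$

Iterating this identity and applying the central limit theorem shows that $\mathbf G$ is centered Gaussian. This is Pólya's characterization.

So $G$ is a Gaussian martingale with continuous variance. It has a continuous version, whose quadratic variation is the deterministic function $\gamma_z$. By Lévy's theorem, its increments are independent of the past of the joint filtration. The two limits are scalar paths, and the pair is admissible. ∎

## Appendix D. The AT instability

### A. Necessary conditions with a planted signal

**Lemma 4.** *Consider an attainable pair in the planted model, with $m_x=\mathbb E[x_0X]$ and $m_z=\mathbb E[z_0Z]$. Then $X-m_xx_0/T_x$ and $Z-m_zz_0/T_z$ are endpoints of scalar paths in which $x_0$ and $(z_0,Y)$, respectively, are measurable at time $0$. There are continuous $r,e$ that satisfy (A2) and have increments in $\mathcal C$. For all $t$, all $Q\in\mathcal Q$, and all $c=(\hat m_x+\lambda\hat m_z)/K$,*

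$$\ell_Q(r(t),e(t))+\frac{Q_xm_x^2}{T_x}+\frac{\delta Q_zm_z^2}{T_z}\ \ge\ 2(\hat m_xm_x+\delta\hat m_zm_z)-T_x\mathbb E[Kc^2].\tag{18}$$

*Proof.* By the argument of Lemma 2, it suffices to treat an outcome. Condition also on $x_0$, $a_0=V^\top x_0$ and $z_0$, and put $b_0=Sa_0$. Then $V^\top$ and $U^\top$ restrict to independent Haar isometries $x_0^\perp\to a_0^\perp$ and $z_0^\perp\to b_0^\perp$. Let $x^\perp,a^\perp,b^\perp,z^\perp$ be the components of our four vectors in these hyperplanes.

To give $x_0^\perp$ coordinates, choose an index $j$ that minimizes $\mathbb E(x_j^\perp)^2+x_{0,j}^2$. This minimum is $O(1)$. The reflection exchanging $x_0/|x_0|$ and $\mathbf e_j$ maps $x_0^\perp$ to a coordinate hyperplane, and it moves $x^\perp$ by $O(1)$ in mean square. This is negligible. Do the same for the other three vectors.

Appendix C now applies to the four components, in dimensions $N-1$ and $M-1$. The overlaps converge to constants, so

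$$a_t\approx a_t^\perp+m_xa_0/T_x,\qquad Sa_t\approx b_t^\perp+m_zb_0/T_z.$$

The extra terms are deterministic. They cancel in increments, and (17) is unchanged.

For the values at time $t$, add the deterministic vector $c(S^\top S)a_0$ to the test vector $w$. The fields have mean zero, being sums of derivatives, so they are orthogonal to deterministic vectors. Since the direction of $a_0$ is uniform, its typical values satisfy

$$\langle ca_0,\mathsf Kca_0\rangle\to T_x\mathbb E[Kc^2].$$

Also, $\langle a_t,\mathsf Kca_0\rangle\to\hat m_xm_x+\delta\hat m_zm_z$. Expanding the square as in (17) gives (18). ∎

### B. Proof of Theorem 2, part 1

Suppose that (2) is attainable, and take the paths given by Theorem 1 or Lemma 4. Use $Q$ and $c$ from the fixed point, and put

$$\Lambda(t)=\ell_Q(r(t),e(t))+\frac{Q_xm_x^2}{T_x}+\frac{\delta Q_zm_z^2}{T_z}-T_x\mathbb E[Kc^2].$$

For random labels only the first term is present. By (3), $\hat m_{2x}m_x+\delta\hat m_{2z}m_z=T_x\mathbb E[Kc^2]$. So $\Lambda$ is nonnegative and nondecreasing in both models.

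The endpoint laws fix $\nu(1)+\gamma(1)=\nu^*+\gamma^*$. Use (3) together with $Q_x\zeta_0+Q_z\zeta_1=\chi_x$ and $Q_x\zeta_1+Q_z\zeta_2=\delta\chi_z$. This gives

$$\Lambda(1)=\frac{\gamma_x(1)-\gamma_x^*}{\chi_x}+\delta\,\frac{\gamma_z(1)-\gamma_z^*}{\chi_z}.\tag{19}$$

Given $x_0$, the monotone coupling maximizes the correlation of $X$ with a Gaussian variable. Since $g_x$ is nondecreasing and $G_1^x$ is independent of $x_0$, Gaussian integration by parts gives

$$\gamma_x(1)=\mathbb E[XG_1^x]\le\sqrt{\gamma_x(1)}\;\chi_x\sqrt{\hat\chi_{1x}} .$$

Hence $\gamma_x(1)\le\gamma_x^*$, and likewise $\gamma_z(1)\le\gamma_z^*$. By (19), both are equalities and $\Lambda\equiv0$. This has two consequences.

First, Lemma 1 shows that the increments satisfy $\Delta e=B(Q)\Delta r$. With (A2), this gives

$$\gamma^*-\gamma(t)\ \ge\ e(1)-e(t)\ \ge\ B(Q)(\nu^*-\nu(t)).\tag{20}$$

Second, the monotone coupling with a nondegenerate Gaussian is the unique maximizer. Therefore $X=g_x(\hat m_{1x}x_0+G_1^x/\chi_x)$ almost surely. Expanding $X-m_xx_0/T_x-G_1^x$ in Hermite polynomials of $G_1^x$ gives

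$$\nu_x(t)=\sum_{k\ge0}\alpha_k\Big(\frac{\gamma_x(t)}{\gamma_x^*}\Big)^k,\qquad \alpha_k\ge0,\qquad \sum_kk\alpha_k=\kappa_x\gamma_x^*.\tag{21}$$

So $\nu_x$ is a convex function of $\gamma_x$, with left derivative $\kappa_x$ at $\gamma_x^*$. The same holds for $z$.

Let $p\ge0$ be a nonzero left eigenvector of $\mathcal M$ for the eigenvalue $\mathrm{spr}(\mathcal M)$. The function $\epsilon(t)=p\cdot(\gamma^*-\gamma(t))$ is continuous, positive at $0$, and zero at $1$. Choose times at which it is positive and tends to zero.

Multiply (20) by $p$. On the right, keep only those components of $\nu^*-\nu(t)$ for which the component of $p$ is positive; the other terms are nonnegative. For the components kept, $\gamma^*-\gamma(t)=O(\epsilon(t))$, so (21) gives

$$\epsilon(t)\ge\big(\mathrm{spr}(\mathcal M)-o(1)\big)\epsilon(t).$$

Thus $\mathrm{spr}(\mathcal M)\le1$. ∎

### C. Proof of Theorem 2, part 2

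There is a strictly positive vector $v$ with $\mathcal Mv\le v$. If $\kappa_x,\kappa_z>0$, take the Perron vector. Otherwise a column of $\mathcal M$ vanishes, and it suffices to take the corresponding component of $v$ large. Scale $v$ so that $v\ge\gamma^*$, and set

$$\gamma(t)=\max\{\gamma^*-(1-t)v,\,0\}.$$

Let $G^x$ and $G^z$ be Brownian motions run with these variances. Let $X_t$ and $Z_t$ be the conditional expectations of $g_x(G_1^x/\chi_x)$ and $g_z(G_1^z/\chi_z,Y)$. Gaussian integration by parts shows that these are scalar paths, and (21) holds for them. By convexity and $\gamma^*=B(Q)\nu^*$,

$$\gamma^*-B(Q)\nu(t)\le\mathcal M(\gamma^*-\gamma(t))\le(1-t)v .$$

Hence $\gamma\le B(Q)\nu$. By Lemma 1, the pair is admissible with $r=\nu$ and $e=B(Q)\nu$. Theorem 1 completes the proof. ∎

## Appendix E. Proof of Theorem 3

The function $\Theta$ is an infimum of nondecreasing affine functions, and $\Theta\ge\mathbb E\lambda$ by Jensen's inequality. So it is nondecreasing, concave and continuous on $[0,1]$.

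*Upper bound in (7).* Take an admissible pair with $X_1\in\{\pm1\}$, and put $p=r_x+e_x$. Then $p(1)=1$. Define $\psi(p(t))=e_x(t)$, and extend $\psi$ linearly to $[0,p(0)]$ with $\psi(0)=0$. This function is nondecreasing and $1$-Lipschitz, and $\psi(1)=\gamma_x(1)$.

Let $q=\mathbb EX_t^2=\nu_x+\gamma_x$. If $q\ge p$, then $\psi(q)\ge e_x\ge\gamma_x$. If $q<p$, then $\psi(q)\ge q-r_x\ge\gamma_x$. So $\psi$ is allowed in (7).

The inequalities $\ell_Q\ge0$ for $Q=(\omega,-1)$ give

$$\delta\,\Delta(r_z+e_z)\le\Delta p\;\Theta(\Delta e_x/\Delta p),$$

where the right side is $0$ if $\Delta p=0$. The same bound holds for the initial value. Summing over finer and finer partitions gives $\delta\,\mathbb EZ_1^2\le\int_0^1\Theta(\psi')$.

*Lower bound in (7).* For $u\in[0,1]$, take $r=(1-u,0)$ and $e_x=u$. The set of $e_z$ with $(r,e)\in\mathcal C$ is nonempty, as constant $F_x$ and $F_0$ show. Only the inequalities with $Q_z<0$ bound it from above. Its maximum is therefore $\Theta(u)/\delta$.

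Given a scalar path and a function $\psi$ as in the theorem, let $q(t)=\mathbb EX_t^2$, and set

$$e_x=\psi(q),\qquad r_x=q-\psi(q),\qquad r_z=0,\qquad e_z=\frac1\delta\int_0^{q}\Theta(\psi').$$

Let $Z_t=G_t^z$ be a Gaussian martingale with variance $t\,e_z(t)$. Condition (A1) holds because $\mathcal C$ is a closed convex cone, and (A2) holds by the assumptions on $\psi$. Theorem 1 gives the lower bound. Since $r_z=0$, Algorithm 1 has $u_z^k=0$ and needs only $J$.

*The bounds (8).* If $X_1=\pm1$, then

$$\gamma(1)=\mathbb E[X_1G_1]\le\mathbb E|G_1|=\sqrt{2\gamma(1)/\pi}.$$

So $\psi(1)\le2/\pi$, and Jensen's inequality gives the upper bound.

For the lower bound, let $W$ be a Brownian motion. Take $X_t=\mathbb E[\operatorname{sign}W_1\mid W_t]$ and $G_t=\sqrt{2/\pi}\,W_t$. Then $\mathbb EX_t^2=\frac2\pi\arcsin t$ and $\gamma(t)=2t/\pi$. The function $\psi(q)=\frac2\pi\sin\frac{\pi q}2$ is allowed in (7), and it gives the left side of (8). ∎
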